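\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{openquestion}[theorem]{Open Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\mmse}{mmse}

\title{Agnostic Clustering Without Separated Means}
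\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a distribution on $\R^d$ satisfying a Poincar\'e inequality is determined, up to Gaussian noise, by its low-degree moments. If two distributions with Poincar\'e constant $1$ have the same moments up to degree $O(\log(d/\eps))$, then noise of variance $O(\log(d/\eps))$ per coordinate brings them within $\eps$ in total variation. No log-concavity, smoothness or parametric form is needed. More generally, the distance after noise is governed by the Frobenius distances between cumulant tensors.

This leads to a clustering algorithm that needs no separation between means or covariances. A balanced mixture of $k$ Poincar\'e distributions of arbitrary shape can be clustered, even with outliers, provided its components remain statistically distinguishable under noise of level $\sigma$. The running time is polynomial for $\sigma=(dk)^{\gamma}$, for any fixed $\gamma>0$, and quasi-polynomial for $\sigma=\mathrm{polylog}(dk)$. With no separation at all, we can still learn the noisy mixture in total variation.

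For two clusters and $\log^4d\le\sigma\le d^{1/48}$, the algorithm uses $d^{O(\log d/\log\sigma)}$ samples and time. We prove that this many samples are information-theoretically necessary, up to the constant in the exponent.
\end{abstract}

\section{Introduction}

A clustering guarantee rests on two assumptions: each cluster holds together, and different clusters lie apart. In high dimensions the first assumption has been weakened a great deal. Kothari and Steinhardt \cite{KS17} showed that it is enough for each cluster distribution $P$ to be \emph{$\rho$-Poincar\'e}, meaning that
\begin{equation}\label{eq:poincare}
\Var_P f\le\rho^2\,\E_P\|\nabla f\|^2
\end{equation}
for all continuously differentiable $f$. Their algorithm clusters a balanced mixture of $k$ such distributions in polynomial time when the means are $\Omega(\rho k^{\gamma})$ apart. Related results appear in \cite{HL18,DKS18,LL22}. The underlying sum-of-squares certificates have since been obtained for all sub-Gaussian distributions \cite{DHPT25} and, with optimal bounds, for all log-concave ones \cite{Sto26}.

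The second assumption has changed much less. All of these clustering algorithms need separated means. Gaussians can be clustered whenever they are well separated in total variation \cite{BDH20}, but that result relies on the fact that two distant Gaussians differ in their first two moments. Kernel spectral clustering handles general shapes \cite{SWY15}, but its guarantees depend on the kernel, and we know of no choice that avoids exponential dependence on the dimension for general Poincar\'e components.

This is an odd mismatch, because \eqref{eq:poincare} says nothing about convexity. It says that the cluster has no bottleneck, and it is the continuous analogue of a spectral gap in graph partitioning. It holds for spheres, for many curved manifolds, and for the output of any Lipschitz network with Gaussian input. Two such clusters can be nested or interlocked, and can share their mean and covariance. So we ask:

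\begin{center}\emph{Can we cluster Poincar\'e distributions whenever they are statistically distinguishable?}\end{center}

Some care is needed, since two distributions may differ only at an arbitrarily fine scale. A gap between the means excludes this because it survives noise, and we take survival under noise as our definition. Write $P^\sigma=P*\sN(0,\sigma^2I)$. We call $P$ and $Q$ \emph{$\sigma$-separated} if
\[
\TV(P^\sigma,Q^\sigma)\ge\tfrac12 .
\]
By Chebyshev's inequality, $1$-Poincar\'e distributions with means $C(1+\sigma)$ apart are $\sigma$-separated. In general, however, the definition only promises that \emph{some} test tells the two apart. The test is unknown and may be arbitrarily complicated. The moment method can succeed here only if a second question has a positive answer:

\begin{center}\emph{Do the low-degree moments of a Poincar\'e distribution capture everything that survives the noise?}\end{center}

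Existing bounds say little when $\sigma$ is much smaller than the radius $\sqrt d$ of the distribution. General bounds for estimating $P^\sigma$ are exponential in $d$ \cite{GGNP20}, and the usual comparisons between moments and smoothed distances are designed for fixed dimension \cite{WY20,CN22}. The closest result is due to Fathi \cite[Theorem 2.4 and Lemma 3.2]{Fat18}. It shows that a Poincar\'e distribution whose moments match those of the \emph{standard Gaussian} becomes close to Gaussian after noise. Work on the low-degree heuristic \cite{HKK26} likewise compares against Gaussian or product measures. In clustering, neither of the two distributions is known.

We answer both questions affirmatively once $\sigma$ exceeds the Poincar\'e constant by a polylogarithmic factor. The main step is to show that, at such noise levels, every Bayes estimator under a Poincar\'e prior is close to a low-degree polynomial.

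\subsection{Main Results and Applications}

We normalize $\rho=1$; other values follow by scaling. Let $\kappa_j(P)$ denote the $j$th cumulant tensor of $P$, so that $\kappa_1$ is the mean and $\kappa_2$ is the covariance. For an integer $t\ge1$ and a length scale $r$, define
\[
D_r(P,Q)=\sum_{j=1}^{2t}\frac{\|\kappa_j(P)-\kappa_j(Q)\|_F}{j!\,r^j}.
\]
Our first result says that this quantity governs separation.

\begin{theorem}\label{thm:moments}
Let $P$ and $Q$ be $1$-Poincar\'e distributions on $\R^d$, and let $t\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $P$ and $Q$ have the same moments up to degree $2t$, then
\[
\TV(P^\sigma,Q^\sigma)\le\sqrt d\,\Big(\frac{2\sqrt{t+1}}{\sigma}\Big)^{t+2}.
\]
\item[(b)] In general, for every $r\ge1$,
\[
\TV(P^\sigma,Q^\sigma)\le36\,D_r(P,Q)+\sqrt d\,\Big(\frac{12\,t^{3/2}r}{\sigma}\Big)^{t+2}.
\]
\item[(c)] Conversely, if $D_r(P,Q)\ge1$ for some $r\ge800(1+\sigma)$, then $P$ and $Q$ are $\sigma$-separated.
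\end{enumerate}
\end{theorem}

For $t=\lceil\log d\rceil$, parts (b) and (c) locate the noise level at which $P$ and $Q$ merge, if it is at least $1$, within a factor $O(\log^{3/2}d)$. The first term of (b) has no factor depending on $d$. This matters when there are outliers, since cumulants can then be estimated only to limited accuracy.

Polylogarithmic noise is larger than the spread of $P$ in any one direction, but it leaves a great deal of structure intact. For example, $\sN(0,I)$ and the uniform distribution on $[-\sqrt3,\sqrt3]^d$ agree in their first three moments. By (c), they remain separated up to $\sigma=\Omega(d^{1/8})$.

\paragraph{Clustering under arbitrary separation.}
Our second result is an algorithm. It has two degree parameters: $t$ controls the dependence of the separation on the dimension, and $m$ controls its dependence on the cluster sizes.

\begin{theorem}\label{thm:cluster}
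Let $t,m\ge1$ be integers, let $\alpha,\beta\in(0,\frac12]$, and set
\begin{equation}\label{eq:params}
r_0=tm\,\alpha^{-1/m}+\log(1/\beta),\qquad n_0=(md/\alpha)^{Ctm}/\beta .
\end{equation}
Suppose that a data set of $n\ge n_0$ points in $\R^d$ consists of sets $I_1,\dots,I_k$ and at most $\alpha n/4$ outliers. Each $I_i$ is made of at least $\alpha n$ independent samples from a $1$-Poincar\'e distribution $P_i$, and the outliers may depend arbitrarily on these samples. Suppose that the $P_i$ are pairwise $\sigma$-separated for
\[
\sigma=C\,t^{3/2}d^{1/t}r_0 .
\]
Then an algorithm running in time $n^{O(m)}$ outputs, with probability $1-\beta$, a classifier $c:\R^d\to[k]$ such that, after relabeling, $\bP_{X\sim P_i}[c(X)\ne i]\le\beta$ for all $i$.
\end{theorem}

Consider equal weights $\alpha=1/k$ and error $\beta=1/\mathrm{poly}(dk)$. Taking $t=m=\lceil2/\gamma\rceil$ gives polynomial time at separation $O_\gamma((dk)^\gamma)$. Taking $t=\lceil\log d\rceil$ and $m=\lceil\log k\rceil$ gives quasi-polynomial time at separation $O(\log^{5/2}d\,\log k)$.

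The proof uses separation only through the inequality $D_r(P_i,P_j)\ge1/144$, for some $r=O(r_0)$. That condition does not involve $d$. Mean separation of order $r_0$, the setting of \cite{KS17}, is the case where the term $j=1$ alone is large.

\paragraph{Optimality.}
The quasi-polynomial cost cannot be avoided, and the noise level in Theorem~\ref{thm:moments}(a) is nearly the right one.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $d$ be large and $\log d\le\sigma\le d^{1/48}$. Take $k=2$, $\alpha=\frac12$, $\beta=0.1$ and no outliers. Any algorithm that produces the classifier of Theorem~\ref{thm:cluster} for all $\sigma$-separated $1$-Poincar\'e pairs needs at least $d^{\log d/(200\log\sigma)}$ samples, whatever its running time.
\item[(b)] If $\log d\ge C(1+\sigma^2)\log^2(2t+2)$, then there are $\sigma$-separated $1$-Poincar\'e distributions on $\R^d$ with the same moments up to degree $2t$.
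\end{enumerate}
\end{theorem}

For two balanced clusters and $\log^4d\le\sigma\le d^{1/48}$, we can apply Theorem~\ref{thm:cluster} with $m=1$ and $t=\lceil4\log d/\log\sigma\rceil$. By (a), the sample and time complexities are therefore both $d^{\Theta(\log d/\log\sigma)}$. By (b), moments of polylogarithmic degree do not determine $P^\sigma$ when $\sigma=o(\sqrt{\log d}/\log\log d)$. Theorem~\ref{thm:moments}(a) shows that they do once $\sigma\ge C\sqrt{\log d}$.

\paragraph{Applications.}
The proof of Theorem~\ref{thm:moments} turns moments into a sampler, and so gives learning algorithms.

\begin{corollary}[Learning a Poincar\'e distribution]\label{cor:single}
Let $P$ be $1$-Poincar\'e, $\eps\in(0,\frac12]$, $t=\lceil\log(d/\eps)\rceil$ and $\sigma\ge20\sqrt t$. Using $(dt)^{O(t)}$ samples from $P$ and $(dt)^{O(t)}$ time, one can build a sampler whose law, with probability $0.99$, is within $\eps$ of $P^\sigma$ in total variation.
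\end{corollary}

\begin{corollary}[Learning mixtures with no separation]\label{cor:mixture}
Let $M$ be any mixture of $k$ distributions that are each $1$-Poincar\'e. Let $\eps\in(0,\frac12]$ and $\sigma\ge C\eps^{-1}\log^{5/2}(d/\eps)\log(k/\eps)$. Using $\exp(\mathrm{polylog}(dk/\eps))$ samples from $M$ and as much time, one can build a sampler whose law, with probability $0.99$, is within $\eps$ of $M^\sigma$ in total variation.
\end{corollary}

The second corollary comes from a list-decoding result, Theorem~\ref{thm:identify}, in which all but an $\alpha$ fraction of the data may be arbitrary.

Isotropic log-concave distributions are $O(\sqrt{\log d})$-Poincar\'e \cite{Kla23}, and $O(1)$-Poincar\'e according to recent preprints (see \cite{BK26} and its references). They are therefore one special case of these results.

\subsection{Proof Sketch and Technical Contributions}

\subsubsection{Sketch of Theorem~\ref{thm:moments}}

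The certificates of \cite{KS17} apply \eqref{eq:poincare} only to polynomials. That cannot be enough here. A distribution on $d^{O(t)}$ atoms can match $2t$ Gaussian moments, and hence satisfy the same low-degree inequalities, while its noisy version is just a small Gaussian mixture. We must use \eqref{eq:poincare} on other functions as well.

Let $Y=X+\sigma G$, where $X\sim P$ and $G$ is standard Gaussian. We want to show that $\E[X\mid Y]$ is close to a polynomial of degree $t$ in $Y$. Equivalently, any $h(Y)$ orthogonal to these polynomials should be nearly uncorrelated with $X$. Put $u(x)=\E h(x+\sigma G)$, and let $N_j$ be the suitably normalized $L^2(P)$ norm of $\nabla^ju$. Gaussian smoothing gives $N_j\le\|h\|$ for every $j$. We need $N_1$ to be far smaller than this.

The Poincar\'e inequality bounds the \emph{fluctuation} of $\nabla^ju$ by a small multiple of $N_{j+1}$. Orthogonality bounds its \emph{mean} by small multiples of $N_1,\dots,N_j$. To get the second bound we test $h$ against the Appell tensors of $Y$, which are the tensors $F_j$ of \cite{KS17} up to normalization. A maximum principle for the resulting system of inequalities forces $N_1$ to be exponentially smaller than $N_{t+1}$.

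This recursion is the main new idea. Polynomial approximations of denoisers were known for Gaussian mixtures \cite{GKL24,CKS24}, and Bizeul and Klartag have announced polynomial approximation theorems for strongly log-concave measures (see \cite[Appendix A]{LMV26}). Our argument needs no curvature and no control of the posterior distributions.

The best polynomial denoiser depends only on $2t$ moments. Using it in a standard diffusion sampler \cite{EMS22,RP25} yields one distribution that is close to both $P^\sigma$ and $Q^\sigma$, which gives (a). To get (b), we absorb the discrepancy in the cumulants into the noise. We perturb the Gaussian density slightly so that the moments match exactly, and then use the same sampler.

\subsubsection{Sketch of Theorem~\ref{thm:cluster}}

By Theorem~\ref{thm:moments}(b), separated components differ in some low-order cumulant. It is not enough to cluster the lifted points $x^{\otimes j}$ by their means, because these features fluctuate by a power of $d$ in some directions once $j\ge2$. The Appell tensors have dimension-free fluctuations, but they depend on the unknown lower cumulants of the cluster.

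We therefore proceed one degree at a time. Each guess for the first $j-1$ cumulants defines approximate Appell features of degree $j$. We show that these features have sum-of-squares moment certificates. The list-decoding algorithm of \cite{KS17}, used as a black box, then supplies guesses for the $j$th cumulant.

The final list contains a good candidate for every cluster, along with many spurious ones. To choose among them we hold a tournament, in the spirit of hypothesis selection \cite{DL01}, in which a \emph{single} data point decides every match. The winner at a typical point is close to the cumulant sequence of that point's own cluster.

\subsection{Open Problems}

Theorem~\ref{thm:lower}(b) limits moment methods, but it does not limit other algorithms.

\begin{openquestion}
Is there a constant $\sigma$ such that $P^\sigma$ can be learned in quasi-polynomial time for every $1$-Poincar\'e $P$?
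\end{openquestion}

The noise in Corollary~\ref{cor:single} depends only logarithmically on the accuracy, while that in Corollary~\ref{cor:mixture} grows like $1/\eps$.

\begin{openquestion}
Does Corollary~\ref{cor:mixture} hold with $\sigma=\mathrm{polylog}(dk/\eps)$?
\end{openquestion}

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $d\ge2$, logarithms are natural, and $C$ is a sufficiently large universal constant whose value may vary. The vector $G\sim\sN(0,I)$ is independent of everything else. For a tensor, $\|\cdot\|$ is the Frobenius norm and $\Sym$ is the average over permutations of the indices, which does not increase the norm. For a tensor-valued function, $\|f\|_P=(\E_P\|f\|^2)^{1/2}$. Running times count arithmetic operations on real numbers. Results quoted from the literature are labeled Fact.

\paragraph{Series and their norms.}
Fix $t\ge1$. A \emph{series} is a sequence $a=(a_0,\dots,a_{2t})$, where $a_j$ is a symmetric tensor of order $j$. We identify it with the polynomial $\sum_j\ip{a_j,\theta^{\otimes j}}$ in a formal variable $\theta\in\R^d$, and we compute modulo terms of degree above $2t$. Thus $(ab)_j=\sum_i\Sym(a_i\otimes b_{j-i})$. For $r>0$ let
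\[
\|a\|_r=\sum_{j=0}^{2t}r^{-j}\|a_j\| .
\]
This norm is nonincreasing in $r$ and satisfies $\|ab\|_r\le\|a\|_r\|b\|_r$. Hence, if $a_0=0$ and $\|a\|_r\le\frac12$, then
\begin{equation}\label{eq:algebra}
\|e^a-1\|_r\le2\|a\|_r,\qquad\|e^a-1-a\|_r\le\|a\|_r^2,\qquad\|\log(1+a)\|_r\le2\|a\|_r .
\end{equation}
The \emph{cumulant series} of $P$ is $\Lambda_P=\log\E_Pe^{\ip{\theta,X}}$, with coefficients $\kappa_j(P)/j!$. It carries the same information as the moments up to degree $2t$, and it is additive under convolution. Note that $D_r(P,Q)=\|\Lambda_P-\Lambda_Q\|_r$. A \emph{candidate} is any series $\lambda$ with $\lambda_0=0$.

\subsection{Basic Gaussian Facts}

\begin{fact}[Hermite expansion and hypercontractivity; see \cite{BGL14}]\label{fact:hermite}
Let $f\in L^2(\sN(0,\sigma^2I))$, let $f_j$ be its Hermite component of degree $j$, and let $u(x)=\E f(x+\sigma G)$. Then $u$ is smooth and may be differentiated under the Gaussian integral. With norms taken under $\sN(0,\sigma^2I)$, we have $\|f_j\|_2^2=\sigma^{2j}\|\nabla^ju(0)\|^2/j!$, and $\|f_j\|_2\le(p-1)^{-j/2}\|f\|_p$ for $1<p\le2$. If $f$ is a polynomial of degree at most $T$, then $\|f\|_4\le3^{T/2}\|f\|_2$, and so $\|f\|_2\le3^T\|f\|_1$ by H\"older's inequality.
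\end{fact}

\begin{fact}[\cite{GSV05}]\label{fact:immse}
Let $\E\|X\|^2<\infty$, $y_s=sX+\sqrt s\,G$ and $\mmse(s)=\E\|X-\E[X\mid y_s]\|^2$. Then $\mmse$ is nonincreasing, and the mutual information is $I(X;y_s)=\frac12\int_0^s\mmse(s')\,ds'$.
\end{fact}

\subsection{Basic Sum-of-Squares Facts}

We write $p\preceq q$ if $q-p$ is a sum of squares of polynomials. In a fixed degree the sums of squares form a closed convex cone, so $\preceq$ is preserved by expectations. A random vector $Z$, not necessarily centered, is \emph{$(2m,B)$-certifiable} if $\E\ip{Z,v}^{2m}\preceq B^{2m}\|v\|^{2m}$ as polynomials in $v$.

We use two closure properties. First, a linear map $M$ multiplies $B$ by at most its operator norm, since $\|M^\top v\|^2\preceq\|M\|_{\mathrm{op}}^2\|v\|^2$. Second, the bounds $B_1,B_2$ add when two possibly dependent vectors are added. Indeed, $(x+y)^{2m}\preceq w^{1-2m}x^{2m}+(1-w)^{1-2m}y^{2m}$ for $0<w<1$, because nonnegative binary forms are sums of squares, and we can take $w=B_1/(B_1+B_2)$.

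\begin{fact}[{\cite[Theorem 5.5]{KS17}}]\label{fact:list}
Let $z_1,\dots,z_n\in\R^N$. Suppose there are $\mu\in\R^N$ and a set $I$ of $\alpha n$ indices such that $z_i-\mu$, for $i$ uniform in $I$, is $(2m,B)$-certifiable. Given $\alpha$, $B$ and $m$, an algorithm running in time $(nN)^{O(m)}$ outputs at most $4/\alpha$ vectors, one of which is within $CB\alpha^{-1/m}$ of $\mu$.
\end{fact}

On inputs that violate the hypothesis, we cut this algorithm off at the same time and list size.

\section{Poincar\'e Distributions and Their Appell Tensors}

We read \eqref{eq:poincare} in the usual way: if $\nabla f\in L^2(P)$, then $f\in L^2(P)$ and the inequality holds. In particular all moments of $P$ are finite.

\begin{fact}[Closure properties; see \cite{BGL14,KS17}]\label{fact:closure}
A product of $\rho$-Poincar\'e distributions is $\rho$-Poincar\'e. The convolution of a $\rho_1$- and a $\rho_2$-Poincar\'e distribution is $(\rho_1^2+\rho_2^2)^{1/2}$-Poincar\'e. A smooth map whose differential has norm at most $L$ on the support multiplies $\rho$ by at most $L$. Reweighting by a density with values in $[\frac12,\frac32]$ multiplies $\rho$ by at most $\sqrt3$.

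The Gaussian $\sN(0,\tau^2I)$ is $\tau$-Poincar\'e, the standard Laplace distribution is $2$-Poincar\'e, and the uniform distribution on the sphere of radius $\sqrt D$ in $\R^D$ is $\sqrt2$-Poincar\'e for $D\ge2$.
\end{fact}

From now on $P$ is $1$-Poincar\'e and $X\sim P$. For a candidate $\lambda$, define the \emph{Appell series}
\[
F^\lambda(x)=\exp\big(\ip{\theta,x}-\lambda\big),
\]
and write $F^P=F^{\Lambda_P}$. The coefficient $F_j^\lambda(x)$ is a tensor of polynomials of degree $j$ in $x$. Directly from the definition,
\begin{equation}\label{eq:appell}
\E F^P(X)=1,\qquad\partial_{x_i}F^P=\theta_iF^P,\qquad F^\lambda=e^{\Lambda_P-\lambda}F^P .
\end{equation}

Let $j\ge1$, let $A$ be a symmetric tensor of order $j$, and let $f=\ip{A,F^P_j}$. By \eqref{eq:appell}, $\nabla^if$ is the contraction of $A$ with $F^P_{j-i}$. It has mean zero for $i<j$ and equals $A$ for $i=j$. Applying \eqref{eq:poincare} $j$ times gives the bound at the heart of \cite{KS17}:
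\begin{equation}\label{eq:var}
\E\ip{A,F_j^P(X)}^2\le\|A\|^2 .
\end{equation}
We will need a dual form. For every smooth tensor-valued $\varphi$ with $\nabla\varphi\in L^2(P)$,
\begin{equation}\label{eq:dual}
\big\|\E[F_j^P(X)\otimes\varphi(X)]\big\|\le\|\nabla\varphi\|_P\qquad(j\ge1).
\end{equation}
For scalar $\varphi$, the left side is $\sup_{\|A\|=1}\Cov(\ip{A,F_j^P},\varphi)\le(\Var\varphi)^{1/2}\le\|\nabla\varphi\|_P$. The general case follows by summing squares over the entries of $\varphi$.

For the algorithm we also need higher moments, with certificates. The case $j=1$ of the next lemma is a quantitative form of \cite[Theorem 4.1]{KS17}, and inequalities of this kind without certificates appear in \cite{AW15}. The proof is in Appendix~\ref{app:sos}.

\begin{lemma}\label{lem:sos}
For all $m\ge1$ and $1\le j\le2t$, the random tensor $F_j^P(X)$ is $(2m,(2m)^j)$-certifiable.
\end{lemma}

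\begin{corollary}\label{cor:fluct}
Let $p\ge1$ be an integer and $s\ge4p$. If $\ell$ is a linear functional on series with $|\ell(a)|\le\|a\|_s$ for all $a$, then $\ell(F^P(X)-1)$ has $L^{2p}$ norm at most $4p/s$.
\end{corollary}

\begin{proof}
Write $\ell(a)=\sum_j\ip{A_j,a_j}$, where $\|A_j\|\le s^{-j}$. By Lemma~\ref{lem:sos} the norm is at most $\sum_{j\ge1}(2p/s)^j\le4p/s$.
\end{proof}

\section{Recovering a Poincar\'e Distribution from Its Moments}

In this section we prove parts (a) and (b) of Theorem~\ref{thm:moments}. Let $Y=X+\sigma G$ and
\[
\eta=\sqrt{t+1}/\sigma .
\]
Everything rests on the following dimension-free statement.

\begin{theorem}[Bayes estimators have low degree]\label{thm:denoise}
For every $\varphi\in L^2(P)$ there is a polynomial $q$ of degree at most $t$ such that
\[
\E\big(\E[\varphi(X)\mid Y]-q(Y)\big)^2\le\sigma^{-2}(2\eta)^{2t}\Var_P\varphi .
\]
\end{theorem}

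We first set up the proof, which already gives the known analogue for $t=0$, a bound on the maximal correlation of $X$ and $Y$ (see \cite{KO25}). We then treat general $t$.

\subsection{Setup and the case $t=0$}

Let $q$ be the orthogonal projection of $\E[\varphi(X)\mid Y]$ onto the polynomials of degree at most $t$ in $L^2(P^\sigma)$. Let $h$ be the residual, write $\|h\|$ for its $L^2(P^\sigma)$ norm, and put
\[
u(x)=\E h(x+\sigma G),\qquad N_j=\frac{\sigma^j}{\sqrt{j!}}\,\|\nabla^ju\|_P .
\]
By Jensen's inequality, the density of $Y$ is at least a positive multiple of the density of $\sN(\E X,\sigma^2I)$. So $h$ is square integrable under that Gaussian, and $u$ is smooth on all of $\R^d$. For $P$-almost every $x$ we may apply Fact~\ref{fact:hermite} to $h(x+\cdot)$. Averaging Parseval's identity over $x\sim P$ gives
\begin{equation}\label{eq:parseval}
\sum_{j\ge0}N_j^2=\|h\|^2 .
\end{equation}
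Since $h$ is orthogonal to $q$ and to constants,
\begin{equation}\label{eq:reduce}
\|h\|^2=\E[\varphi(X)h(Y)]=\Cov_P(\varphi,u)\le(\Var_P\varphi)^{1/2}\,\|\nabla u\|_P=(\Var_P\varphi)^{1/2}\,N_1/\sigma .
\end{equation}
For $t=0$ we finish with $N_1\le\|h\|$. For general $t$, Theorem~\ref{thm:denoise} follows from \eqref{eq:reduce} and the next lemma.

\subsection{The case of general $t$}

\begin{lemma}\label{lem:key}
If $h$ is orthogonal in $L^2(P^\sigma)$ to all polynomials of degree at most $t$, then $N_1\le(2\eta)^t\|h\|$.
\end{lemma}

\begin{proof}
If $\eta\ge\frac12$ this follows from \eqref{eq:parseval}, so assume $\eta<\frac12$.

The Appell series of $P^\sigma$ factors as
\[
F^{P^\sigma}(Y)=F^P(X)\cdot\exp\big(\sigma\ip{\theta,G}-\sigma^2\|\theta\|^2/2\big).
\]
The second factor is the density of a Gaussian shift, so
\[
\E_G\Big[h(x+\sigma G)\,e^{\sigma\ip{\theta,G}-\sigma^2\|\theta\|^2/2}\Big]=u(x+\sigma^2\theta).
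\]
The coefficient of degree $j$ on the right is $\sigma^{2j}\nabla^ju(x)/j!$.

Fix $1\le a\le t$. The entries of $F_a^{P^\sigma}$ are polynomials of degree $a$, so they are orthogonal to $h$. Taking the expectation over $G$ first,
\begin{equation}\label{eq:orth}
0=\E\big[h(Y)F_a^{P^\sigma}(Y)\big]=\sum_{j=0}^{a}\frac{\sigma^{2j}}{j!}\,\Sym\E\big[F^P_{a-j}(X)\otimes\nabla^ju(X)\big].
\end{equation}
The term $j=a$ is $\sigma^{2a}\E[\nabla^au]/a!$. For $1\le i\le a$, inequality \eqref{eq:dual} bounds the norm of the term $j=i-1$ by
\[
\frac{\sigma^{2i-2}}{(i-1)!}\|\nabla^iu\|_P=\frac{i\,\sigma^{i-2}}{\sqrt{i!}}\,N_i .
\]
Multiplying by $\sqrt{a!}/\sigma^a$, and using $i\le t+1$ and $a!/i!\le(t+1)^{a-i}$, we get
\[
\frac{\sigma^a}{\sqrt{a!}}\,\|\E\nabla^au\|\le\sum_{i=1}^a\frac{i}{\sigma^2}\cdot\frac{\sqrt{a!/i!}}{\sigma^{a-i}}\,N_i\le\sum_{i=1}^a\eta^{a-i+2}N_i .
\]
On the other hand, \eqref{eq:poincare} applied entrywise gives $\|\nabla^au\|_P\le\|\E\nabla^au\|+\|\nabla^{a+1}u\|_P$. Together these yield
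\begin{equation}\label{eq:recursion}
N_a\le\eta N_{a+1}+\sum_{i=1}^a\eta^{a-i+2}N_i\qquad(1\le a\le t).
\end{equation}

Let $M=\max_{1\le i\le t+1}(2\eta)^iN_i$. It is finite by \eqref{eq:parseval}, and we may assume that it is positive. For $a\le t$, \eqref{eq:recursion} gives
\[
(2\eta)^aN_a\le\frac M2+\eta^2M\sum_{i=1}^a(2\eta^2)^{a-i}\le\Big(\frac12+\frac{\eta^2}{1-2\eta^2}\Big)M<M .
\]
So the maximum is attained at $i=t+1$. Hence $N_1\le(2\eta)^tN_{t+1}\le(2\eta)^t\|h\|$.
\end{proof}

\subsection{From denoising to sampling}

The next step is the stochastic localization sampler \cite{EMS22}, analyzed through mutual information as in \cite{RP25}.

\begin{proposition}\label{prop:sampler}
Let $2\eta<1$ and $\zeta\in(0,1)$. There is a sampler that reads only the moments of $P$ up to degree $2t$, runs in time $d^{O(t)}/\zeta^2$, and has law within $\zeta+\frac12\sqrt d\,(2\eta)^{t+2}$ of $P^\sigma$ in total variation.
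\end{proposition}

\begin{proof}
Let $N=\lceil d/\zeta^2\rceil$ and $\omega=1/(N\sigma^2)$. With independent standard Gaussians $G_i$, consider the process
\[
y_0=0,\qquad y_{i+1}=y_i+\omega X+\sqrt\omega\,G_i .
\]
Then $\sigma^2y_N\sim P^\sigma$. For $1\le i\le N$, the vector $y_i/(i\omega)$ is $X$ plus Gaussian noise of level $(i\omega)^{-1/2}\ge\sigma$.

Let $q_0=\E X$. For $i\ge1$ let $q_i$ be the polynomial map of degree at most $t$ that minimizes $\E\|X-q_i(y_i)\|^2$. It is unique because $y_i$ has a positive density. Its normal equations have size $d^{O(t)}$ and involve only moments of $X$ up to degree $2t$. Applying Theorem~\ref{thm:denoise} to each coordinate of $X$,
\begin{equation}\label{eq:excess}
\E\|X-q_i(y_i)\|^2\le\mmse(i\omega)+d\,\sigma^{-2}(2\eta)^{2t}.
\end{equation}
The sampler sets $\hat y_0=0$ and $\hat y_{i+1}=\hat y_i+\omega q_i(\hat y_i)+\sqrt\omega\,G_i$, and it outputs $\sigma^2\hat y_N$.

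Let $\pi$ and $\hat\pi$ be the densities of the paths $y=(y_1,\dots,y_N)$ and $\hat y$. Given $X$, the steps of $y$ are Gaussian, and $y_N$ is a sufficient statistic for $X$. Therefore
\[
\mathrm{KL}(\pi\|\hat\pi)=\E\log\frac{\pi(y\mid X)}{\hat\pi(y)}-I(X;y)=\frac\omega2\sum_{i=0}^{N-1}\E\|X-q_i(y_i)\|^2-I(X;y_N).
\]
Fact~\ref{fact:immse} gives $I(X;y_N)\ge\frac\omega2\sum_{i=1}^N\mmse(i\omega)$, and \eqref{eq:poincare} gives $\mmse(0)\le d$. With \eqref{eq:excess}, the sums telescope to
\[
\mathrm{KL}(\pi\|\hat\pi)\le\frac{\omega d}2+\frac d2\sigma^{-4}(2\eta)^{2t}\le\frac{\zeta^2}2+\frac d2(2\eta)^{2t+4}.
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(a)]
The bound is trivial if $2\eta\ge1$. Otherwise $P$ and $Q$ give rise to the same sampler. Apply the triangle inequality and let $\zeta\to0$.
\end{proof}

\subsection{Approximate cumulants}

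We next show that a small error in the cumulants can be produced by a small change in the noise. Matching moments by duality is a familiar device from statistical query lower bounds \cite{DK23}. Here we need a version with no loss in the dimension.

\begin{lemma}\label{lem:realize}
Let $a$ be a candidate with $\|a\|_r\le\delta\le\frac1{36}$, and let $\tau=2tr$. There is a distribution $R$ with $\Lambda_R=a+\tau^2\|\theta\|^2/2$ whose density with respect to $\sN(0,\tau^2I)$ lies in $[1-18\delta,1+18\delta]$.
\end{lemma}

\begin{proof}
Let $g=e^a$, so that $\|g-1\|_r\le2\delta$, and write $T=2t$. On polynomials $f$ of degree at most $T$, define
\[
\ell(f)=\sum_{j=1}^T\ip{g_j,\E\nabla^jf(\tau G)} .
\]
Take $L^p$ norms under $\sN(0,\tau^2I)$. With $\vartheta=2/(T+1)$, H\"older's inequality and Fact~\ref{fact:hermite} give
\[
\|f\|_{1+1/T}\le\|f\|_1^{1-\vartheta}\|f\|_2^{\vartheta}\le3^{T\vartheta}\|f\|_1\le9\|f\|_1 .
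\]
Using Fact~\ref{fact:hermite} again, together with $j!\le T^j$,
\[
\|\E\nabla^jf(\tau G)\|=\frac{\sqrt{j!}}{\tau^j}\|f_j\|_2\le\Big(\frac T\tau\Big)^j\|f\|_{1+1/T}\le9r^{-j}\|f\|_1 .
\]
Hence $|\ell(f)|\le18\delta\|f\|_1$. By the Hahn--Banach theorem there is a function $w$ with $|w|\le18\delta$ and $\ell(f)=\E[(wf)(\tau G)]$ for all such $f$.

Since $\ell(1)=0$, the measure $R=(1+w)\,\sN(0,\tau^2I)$ is a probability distribution. Taking $f(z)=\ip{\theta,z}^i/i!$ for $i\le T$ shows that $\E_{Z\sim R}e^{\ip{\theta,Z}}=g\cdot e^{\tau^2\|\theta\|^2/2}$ as series.
\end{proof}

\begin{proposition}\label{prop:reconstruct}
Let $r\ge1/(2t)$, $\sigma>12t^{3/2}r$ and $\zeta\in(0,1)$. Each candidate $\lambda$ defines a sampler $\sS(\lambda)$, running in time $d^{O(t)}/\zeta^2$, with the following property. For every $1$-Poincar\'e $P$ with $\|\lambda-\Lambda_P\|_r\le\delta\le\frac1{36}$,
\[
\TV(\sS(\lambda),P^\sigma)\le9\delta+\zeta+\tfrac12\sqrt d\,\big(12t^{3/2}r/\sigma\big)^{t+2}.
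\]
\end{proposition}

\begin{proof}
Let $\tau=2tr$, so that $1\le\tau\le\sigma/6$, and let $\sigma'=(\sigma^2-\tau^2)^{1/2}\ge0.98\sigma$. Apply Lemma~\ref{lem:realize} to $a=\lambda-\Lambda_P$ and put $P'=P*R$. By Fact~\ref{fact:closure}, $P'$ is Poincar\'e with constant $(1+3\tau^2)^{1/2}\le2\tau$. Also $\TV(R,\sN(0,\tau^2I))\le9\delta$, and hence $\TV((P')^{\sigma'},P^\sigma)\le9\delta$.

The cumulant series of $P'$ is $\lambda+\tau^2\|\theta\|^2/2$, which does not depend on $P$. Let $\sS(\lambda)$ be the sampler of Proposition~\ref{prop:sampler} for these moments at noise level $\sigma'$, with lengths measured in units of $2\tau$. (If the normal equations are singular, which cannot happen when such a $P$ exists, it outputs $0$.) In these units,
\[
2\eta=\frac{4\tau\sqrt{t+1}}{\sigma'}\le\frac{8\sqrt2\,t^{3/2}r}{0.98\,\sigma}\le\frac{12t^{3/2}r}{\sigma}<1,
\]
and the claim follows.
\end{proof}

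\begin{proof}[Proof of Theorem~\ref{thm:moments}(b)]
The bound is trivial unless $D_r(P,Q)\le\frac1{36}$ and $\sigma>12t^{3/2}r$. In that case, compare $\sS(\Lambda_Q)$ with both $P^\sigma$ and $Q^\sigma$, and let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Let $r=1/(2t)$, and let $\lambda$ be the cumulant series of the empirical distribution of $n$ samples. Then $e^{\lambda-\Lambda_P}$ is the empirical mean of $F^P$. By \eqref{eq:var}, $\E\|F_j^P\|^2\le d^j$, so
\[
\E\|e^{\lambda-\Lambda_P}-1\|_r\le n^{-1/2}\sum_{j=1}^{2t}(2t\sqrt d)^j .
\]
Since $1/\eps\le e^t$, Markov's inequality and \eqref{eq:algebra} show that $n=(dt)^{O(t)}$ samples give $\|\lambda-\Lambda_P\|_r\le\eps/36$ with probability $0.99$. Apply Proposition~\ref{prop:reconstruct} with $\zeta=\eps/4$. Its last term is at most $\frac12\sqrt d\,(0.3)^t\le\eps/2$.
\end{proof}

\section{Robust Clustering}

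In this section we prove Theorem~\ref{thm:cluster} together with the following result, which assumes no separation and no bound on the number of outliers. It says that, once the data set has been processed, a single point is enough to recover the noisy law of its own cluster.

\begin{theorem}\label{thm:identify}
Let $r_0,n_0$ be as in \eqref{eq:params}, let $n\ge n_0$ and $\eps\in(0,\frac12]$, and let $\sigma\ge Ct^{3/2}(d/\eps)^{1/t}r_0/\eps$. Given $n$ points, an algorithm running in time $n^{O(m)}$ outputs a list of at most $(4/\alpha)^{2t}$ samplers and a rule assigning one of them, $\sS_x$, to each $x\in\R^d$. Each sampler runs in time $d^{O(t)}/\eps^2$.

Suppose that $\alpha n$ of the points are independent samples from a $1$-Poincar\'e $P$ and that the rest are arbitrary. Then, with probability $1-\beta$ over these samples,
\[
\bP_{X\sim P}\big[\TV(\sS_X,P^\sigma)\le\eps\big]\ge1-\beta .
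\]
\end{theorem}

We may assume that $\alpha n$ is an integer. Write $L=(4/\alpha)^{2t}$. Since $\log(1/\alpha)\le m\alpha^{-1/m}$, we have $\log L=O(r_0)$.

\subsection{List-Decoding the Cumulants}

Call a set of points $I$ \emph{regular for $P$} if, for $x$ uniform in $I$ and each $1\le j\le2t$, the tensor $F_j^P(x)$ is $(2m,2(2m)^j)$-certifiable.

\begin{lemma}\label{lem:regular}
A set of $N$ independent samples from $P$ is regular for $P$ with probability at least $1-2t(4md)^{8tm}/N$.
\end{lemma}

\begin{proof}
Expand $\|F_j^P\|^2$ in an orthonormal basis and use Lemma~\ref{lem:sos} with $2m$ in place of $m$. This gives $\E\|F_j^P\|^{4m}\le(d^j(4m)^{2j})^{2m}\le(4md)^{8tm}$.

Let $\Delta_j$ be the difference between the empirical and true means of $(F_j^P)^{\otimes2m}$. Then $\E\|\Delta_j\|^2\le(4md)^{8tm}/N$, so with the stated probability $\|\Delta_j\|\le1$ for all $j$. In that case the square flattening of $\Delta_j$ has operator norm at most $1$, and $\ip{\Delta_j,A^{\otimes2m}}\preceq\|A\|^{2m}$. Add this to the certificate of Lemma~\ref{lem:sos}.
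\end{proof}

\medskip
\noindent\textbf{Algorithm 1} (input: points $x_1,\dots,x_n$ and parameters $\alpha,t,m,r$).
\begin{enumerate}
\item Set $\sL_0=\{0\}$.
\item For $j=1,\dots,2t$ and each $\lambda\in\sL_{j-1}$, run the algorithm of Fact~\ref{fact:list} on the points $r^{-j}F_j^\lambda(x_i)$ with $B=8m/r$. For each output $\hat\mu$, add the candidate $\lambda+r^j\ip{\hat\mu,\theta^{\otimes j}}$ to $\sL_j$.
\item Return $\sL=\sL_{2t}$.
\end{enumerate}

The list has at most $L$ elements. For $n\ge n_0$ both $L$ and $d^{2t}$ are at most $n$, so the running time is $n^{O(m)}$.

\begin{proposition}\label{prop:list}
Let $\delta\in(0,1]$ and $r\ge Ctm\alpha^{-1/m}/\delta$. If some $\alpha n$ of the input points form a set that is regular for $P$, then $\sL$ contains a candidate $\lambda$ with $\|\lambda-\Lambda_P\|_r\le\delta$.
\end{proposition}

\begin{proof}
We show by induction that $\sL_j$ contains a $\lambda$ for which $g=e^{\Lambda_P-\lambda}$ satisfies
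\begin{equation}\label{eq:invariant}
r^{-i}\|g_i\|\le\delta/(4t)\qquad(1\le i\le j).
\end{equation}
For $j=0$ there is nothing to prove. Suppose that $\lambda\in\sL_{j-1}$ satisfies \eqref{eq:invariant} for $i<j$. By \eqref{eq:appell},
\[
r^{-j}F_j^\lambda(x)-r^{-j}g_j=\sum_{b=1}^j\Sym\big(r^{-(j-b)}g_{j-b}\otimes r^{-b}F_b^P(x)\big).
\]
Only the coefficients $g_0=1,g_1,\dots,g_{j-1}$ appear on the right, and these are already under control. For $x$ uniform in the regular set, the closure properties show that the right side is certifiable with bound
\[
\sum_{b=1}^jr^{-(j-b)}\|g_{j-b}\|\cdot2\Big(\frac{2m}r\Big)^b\le\Big(1+\frac\delta2\Big)\frac{4m}r\le B .
\]
So some output $\hat\mu$ is within $O(m\alpha^{-1/m}/r)\le\delta/(4t)$ of $r^{-j}g_j$. Adding $r^j\ip{\hat\mu,\theta^{\otimes j}}$ to $\lambda$ leaves $g_0,\dots,g_{j-1}$ unchanged and replaces $g_j$ by $g_j-r^j\hat\mu$. This proves \eqref{eq:invariant}.

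At the end $\|g-1\|_r\le\delta/2$, and \eqref{eq:algebra} gives $\|\Lambda_P-\lambda\|_r\le\delta$.
\end{proof}

\subsection{A Tournament Decided by One Point}

Fix $r$ and $\delta\in(0,\frac1{100}]$. Call two candidates \emph{far} if $\|\lambda-\lambda'\|_r>10\delta$. For each far pair, taken in an arbitrary fixed order, we define a match as follows.

As $s$ increases from $r$, the norm $\|\lambda-\lambda'\|_s$ decreases continuously to $0$. By bisection, find $s\ge r$ with $10\delta\le\|\lambda-\lambda'\|_s\le11\delta$. Let $A_j$ be the unit tensor in the direction of $\lambda_j-\lambda_j'$, or zero if they are equal, and put
\[
\ell(a)=\sum_{j=1}^{2t}s^{-j}\ip{A_j,a_j},\qquad\nu=\frac{\lambda+\lambda'}2 .
\]
Then $|\ell(a)|\le\|a\|_s$ for all $a$, and $\ell(\lambda-\lambda')=\|\lambda-\lambda'\|_s$. We say that $\lambda$ \emph{wins at $x$} if $\ell(F^\nu(x)-1)>0$, and that $\lambda'$ wins otherwise.

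The point of passing to the scale $s$ is that the exponential is nearly linear there, however far apart the two candidates are.

\begin{lemma}\label{lem:match}
Let $p\ge1$ be an integer with $r\ge8p/\delta$. If one member of a far pair is within $\delta$ of $\Lambda_P$ in $\|\cdot\|_r$, then it loses at $X\sim P$ with probability at most $9^{-p}$.
\end{lemma}

\begin{proof}
Suppose that this member is $\lambda$; for $\lambda'$ the signs are reversed. We have $\Lambda_P-\nu=\frac12(\lambda-\lambda')+(\Lambda_P-\lambda)$, so $\|\Lambda_P-\nu\|_s\le6.5\delta$ and $\ell(\Lambda_P-\nu)\ge4\delta$. Let $g=e^{\Lambda_P-\nu}$. By \eqref{eq:algebra}, $\|g\|_s\le2$ and
\[
\ell(g-1)\ge4\delta-(6.5\delta)^2\ge3\delta .
\]
By \eqref{eq:appell},
\[
\ell(F^\nu(X)-1)=\ell(g-1)+\ell\big(g\,(F^P(X)-1)\big).
\]
Corollary~\ref{cor:fluct}, applied to the functional $a\mapsto\frac12\ell(ga)$, bounds the $L^{2p}$ norm of the last term by $8p/s\le\delta$. By Markov's inequality, its absolute value reaches $3\delta$ with probability at most $3^{-2p}$.
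\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(c)]
The distributions $P^\sigma$ and $Q^\sigma$ are $(1+\sigma)$-Poincar\'e, and their cumulant series differ by $\Lambda_P-\Lambda_Q$. After dividing all lengths by $1+\sigma$, they are $1$-Poincar\'e and satisfy $D_{800}\ge1$. Apply Lemma~\ref{lem:match} to their two cumulant series with $r=800$, $\delta=\frac1{100}$ and $p=1$. The match errs with probability at most $\frac19$ under each, so their distance is at least $\frac79$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:identify}}

Call $\lambda\in\sL$ \emph{undefeated at $x$} if it wins at $x$ against every member of $\sL$ that is far from it. Every match has a loser, so
\begin{equation}\label{eq:undefeated}
\text{any two candidates undefeated at the same point are within $10\delta$ in $\|\cdot\|_r$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
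Let $\delta=\eps/400$ and $p=\lceil\log(L/\beta)\rceil=O(r_0)$. Choose $r=O(r_0/\eps)$ large enough for Proposition~\ref{prop:list} and Lemma~\ref{lem:match}, and run Algorithm~1. Let $\lambda(x)$ be the first candidate undefeated at $x$, or an arbitrary one if there is none. Set $\sS_x=\sS(\lambda(x))$ with $\zeta=\eps/4$.

By Lemma~\ref{lem:regular} and Proposition~\ref{prop:list}, with probability $1-\beta$ the list contains some $\lambda^*$ within $\delta$ of $\Lambda_P$. Fix such a list. For a fresh $X\sim P$, Lemma~\ref{lem:match} shows that $\lambda^*$ is undefeated except with probability $L\cdot9^{-p}\le\beta$. When it is undefeated, \eqref{eq:undefeated} gives $\|\lambda(X)-\Lambda_P\|_r\le11\delta$.

Our assumption on $\sigma$ ensures that $\sigma\ge24t^{3/2}r(d/\eps)^{1/t}$. So Proposition~\ref{prop:reconstruct} gives $\TV(\sS_X,P^\sigma)\le99\delta+\eps/4+\eps/4\le\eps$.
\end{proof}

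\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
It suffices to achieve error $4\eps$ when $\eps\le10^{-3}$. Write $M=\sum_iw_iP_i$. Apply Theorem~\ref{thm:identify} with $\alpha=\eps/(2k)$, $\beta=\eps/k$, $t=\lceil\log(d/\eps)\rceil$ and $m=\lceil\log(1/\alpha)\rceil$. By Chernoff and union bounds, with probability $1-2\eps$ every component with $w_i\ge\eps/k$ contributes at least $\alpha n$ samples and satisfies the conclusion of the theorem. The other components have total weight at most $\eps$. By convexity,
\[
\TV\big(\E_{X\sim M}\sS_X,\,M^\sigma\big)\le\sum_iw_i\,\E_{X\sim P_i}\TV(\sS_X,P_i^\sigma)\le3\eps .
\]
The distribution $\E_{X\sim M}\sS_X$ is a mixture of at most $L$ known samplers. With probability $0.999$, a further $O(L/\eps^2)$ samples estimate its weights to total variation error $\eps$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:cluster}}

\begin{proof}
Let $\delta=10^{-4}$, $\beta'=\min(\beta,\alpha/16)$ and $p=\lceil\log(L/\beta')\rceil=O(r_0)$. Choose $r=O(r_0)$ large enough for Proposition~\ref{prop:list} and Lemma~\ref{lem:match}, and run Algorithm~1. All distances below are in $\|\cdot\|_r$. Call a candidate \emph{popular} if it is undefeated at $\alpha n/2$ or more of the data points.

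\emph{The true cumulants are far apart.} Since $\sigma\ge24t^{3/2}d^{1/t}r$, the second term in Theorem~\ref{thm:moments}(b) is at most $\frac14$. So separation implies
\begin{equation}\label{eq:gap}
\|\Lambda_{P_i}-\Lambda_{P_j}\|_r\ge\tfrac1{144}>44\delta\qquad(i\ne j).
\end{equation}

\emph{Each cluster has a popular candidate.} Sets of the form $\{f>0\}$ with $\deg f\le2t$ have VC dimension at most $(d+1)^{2t}$. We combine the Vapnik--Chervonenkis inequality \cite{DL01} with Lemma~\ref{lem:regular} and a union bound over the $k\le1/\alpha$ clusters. Since $n\ge n_0$, with probability $1-\beta$ the following hold for every $i$:
\begin{itemize}
\item the first $\alpha n$ points of $I_i$ are regular for $P_i$;
\item the frequency in $I_i$ of every such set is within $\alpha/(16L)$ of its $P_i$-probability.
\end{itemize}
Neither event involves the outliers.

By the first event, $\sL$ contains some $\lambda^{(i)}$ within $\delta$ of $\Lambda_{P_i}$. It loses each of its matches with $P_i$-probability at most $\beta'/L$. Each match is decided by the sign of a polynomial of degree at most $2t$. So by the second event, $\lambda^{(i)}$ is defeated at no more than an $\alpha/8$ fraction of $I_i$. Call these points \emph{bad}. There are at most $\alpha n/8$ bad points in all, and every $\lambda^{(i)}$ is popular.

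\emph{Each popular candidate belongs to a cluster.} The outliers and bad points together number at most $3\alpha n/8$. So a popular $\lambda$ is undefeated at some point of some $I_i$ where $\lambda^{(i)}$ is also undefeated. By \eqref{eq:undefeated}, $\lambda$ is within $11\delta$ of $\Lambda_{P_i}$.

By \eqref{eq:gap}, two popular candidates belong to the same $i$ exactly when they are within $22\delta$ of each other. The algorithm uses this rule to split the popular candidates into $k$ groups. It lets $c(x)$ be the group of the first popular candidate undefeated at $x$, or an arbitrary group if there is none.

For $X\sim P_i$, the candidate $\lambda^{(i)}$ is undefeated with probability at least $1-\beta'$. In that case $c(X)=i$ by \eqref{eq:undefeated}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sos}}\label{app:sos}

For $m=1$ the lemma follows from \eqref{eq:var}, since nonnegative quadratic forms are sums of squares. Let $m\ge2$ and $K=m^2+1$. All sums of squares below are in the variable $A$, and all gradients are in $x$.

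Let $\varphi(A,x)$ be a vector of polynomials that is linear in $A$ and satisfies $\E\varphi(A,X)=0$. We claim that
\begin{equation}\label{eq:sospoincare}
\E\|\varphi\|^{2m}\preceq K^m\,\E\|\nabla\varphi\|^{2m}.
\end{equation}
Applying this to $f,\nabla f,\dots,\nabla^{j-1}f$, where $f=\ip{A,F_j^P}$, gives $\E f^{2m}\preceq K^{mj}\|A\|^{2m}$. This proves the lemma, because $K\le(2m)^2$.

To prove the claim, put $a=\|\varphi\|^2$ and $b=K\|\nabla\varphi\|^2$. By \eqref{eq:poincare}, the quantity $\E\|\nabla\psi\|^2-\Var\psi$ is a positive semidefinite quadratic form in the coefficients of a polynomial $\psi(x)$. It is therefore a sum of squares when those coefficients are polynomials in $A$. Using this on the entries of $\varphi$ and of $\varphi^{\otimes m}$,
\[
\E a\preceq\tfrac1K\E b,\qquad\E a^m\preceq\|\E\varphi^{\otimes m}\|^2+\E\|\nabla(\varphi^{\otimes m})\|^2 .
\]

We bound the two terms on the right. Let $X'$ be an independent copy of $X$. The identity
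\[
\E v^2\,\E w^2-(\E vw)^2=\tfrac12\E\big(v(X)w(X')-v(X')w(X)\big)^2,
\]
summed over the entries $v$ of $\varphi^{\otimes(m-1)}$ and $w$ of $\varphi$, gives $\|\E\varphi^{\otimes m}\|^2\preceq\E a^{m-1}\,\E a$. The product rule and the inequality $\|\sum_{i=1}^mv_i\|^2\preceq m\sum_i\|v_i\|^2$ give $\|\nabla(\varphi^{\otimes m})\|^2\preceq m^2a^{m-1}\|\nabla\varphi\|^2$. Hence
\[
\E a^m\preceq\frac1K\,\E\big[a(X)^{m-1}b(X')\big]+\frac{m^2}K\,\E\big[a(X)^{m-1}b(X)\big].
\]

Finally, if $v$ and $w$ are sums of squares, then so is
\[
(m-1)v^m+w^m-mv^{m-1}w=(v-w)^2\sum_{i=0}^{m-2}(i+1)v^iw^{m-2-i}.
\]
Applying this to both terms, whose weights sum to $1$, gives $\E a^m\preceq\frac{m-1}m\E a^m+\frac1m\E b^m$. This rearranges to \eqref{eq:sospoincare}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
Let $\xi=\log d/(12\log\sigma)\ge4$, $q=\lfloor\xi\rfloor-1$ and $D=\lfloor d/(q+1)\rfloor$. For large $d$ we have $D\ge10^4\sqrt d$. We work in $(\R^D)^{q+1}$ and set any remaining coordinates to zero.

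Let $u_1,\dots,u_q$ be independent uniform unit vectors in $\R^D$, let $U=\sqrt D\,(u_1,\dots,u_q)$, and let $Z\sim\sN(0,I_D)$. For a tensor $W$ of order $q+1$, define
\[
P_W=\text{law of }\big(U,\ W(u_1,\dots,u_q,\cdot)+Z\big),\qquad Q=\text{law of }\big(U,\sqrt2\,Z\big).
\]
We take $W$ to have independent standard Gaussian entries.

\emph{Poincar\'e constant.} The unit sphere has a $\frac1{2(q+1)}$-net of size at most $(4q+5)^D$. The maximum of $W$ over tuples of unit vectors is at most twice its maximum over tuples from the net. By a union bound it is $O(q\sqrt D)$ with probability $0.99$. In that case the map from $(U,Z)$ to a sample of $P_W$ has differential of norm $O(q^{3/2})$ on the support. By Fact~\ref{fact:closure}, both $P_W$ and $Q$ are then $\rho$-Poincar\'e with $\rho=Cq^{3/2}$.

We will rescale by $1/\rho$, so we need separation at noise level $s=\rho\sigma$. Since $q\le\log d\le\sigma$, for large $d$ we have
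\[
(3+s^2)^{q+1}\le\sigma^{6(q+1)}\le\sqrt d\le D/10^4 .
\]

\emph{Separation.} Write a noisy sample as $(\sqrt D\,\tilde u_1,\dots,\sqrt D\,\tilde u_q,\tilde V)$, and consider the statistic $S=W(\tilde u_1,\dots,\tilde u_q,\tilde V)/D$. Put $a=\prod_i\|\tilde u_i\|^2$ and $b=\prod_i\ip{u_i,\tilde u_i}$. Then $b^2\le a$, and
\[
\E a=(1+s^2)^q,\qquad\E b=1,\qquad\Var b=(1+s^2/D)^q-1\le(1+s^2)^q/D .
\]
Condition on the $u_i$ and $\tilde u_i$, keeping $W$ random. Then $S$ is an average of $D$ independent products of two jointly Gaussian centered variables, with variances $a$ and $2+s^2$. Their covariance is $b$ under $P_W^s$ and $0$ under $Q^s$. In both cases the conditional variance of $S$ is at most $a(3+s^2)/D$.

Thus $\E(S-1)^2\le2\cdot10^{-4}$ under $P_W^s$, and $\E S^2\le10^{-4}$ under $Q^s$. On average over $W$, the two error probabilities of the test $S>\frac12$ sum to at most $0.0012$. By Markov's inequality, $P_W$ and $Q$ are $s$-separated with probability at least $0.99$.

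\emph{Indistinguishability.} Draw $N$ samples from $P_W$, with a single random $W$. Given their $U$-parts, the remaining parts are jointly Gaussian with mean zero and covariance $(K+I_N)\otimes I_D$, where $K_{jl}=\prod_i\ip{u_i^{(j)},u_i^{(l)}}$. Under $Q$ the covariance is $2I$. We have $K_{jj}=1$, and $\E K_{jl}^2=D^{-q}$ for $j\ne l$.

By \cite{DMR18}, $\TV(\sN(0,\Sigma),\sN(0,I))\le\frac32\|\Sigma-I\|_F$. So the $N$ samples are within total variation distance
\[
\tfrac34\sqrt D\;\E\|K-I_N\|_F\le ND^{(1-q)/2}
\]
of $N$ samples from $Q$. Since $q-1\ge\max(2,\xi/4)$, we have $D^{(q-1)/2}\ge10^4d^{\xi/16}$. The distance is therefore below $0.01$ whenever $N\le2d^{\log d/(200\log\sigma)}$.

\emph{Conclusion.} Suppose that an algorithm succeeds with fewer than $d^{\log d/(200\log\sigma)}$ samples. Run it on the rescaled pair $P_W,Q$ to get $c:\R^d\to\{1,2\}$, and draw fresh points $X$ and $X'$ from the two components. The pair is a valid instance with probability at least $0.98$, so
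\[
\bP[c(X)\ne c(X')]\ge0.98\cdot0.9\cdot0.8>0.7 .
\]
Now replace all samples from $P_W$, including $X$, by samples from $Q$. This changes the probability by at most $0.01$. But $c(X)$ and $c(X')$ are then independent and identically distributed given $c$, so the probability is at most $\frac12$. This is a contradiction.

\paragraph{Part (b).}
The example reflects the classical fact that polynomial approximation under the Laplace weight converges only logarithmically \cite{Lub07}. Let $N=2t+2$ and
\[
\psi(\omega)=\frac{(\tanh\omega)^N}{\cosh\omega},\qquad f(x)=\frac1{2\pi}\int e^{-i\omega x}\psi(\omega)\,d\omega .
\]
The function $f$ is real and even. In the strip $|\operatorname{Im}\omega|\le\pi/4$ we have $|\tanh\omega|\le1$ and $|\cosh\omega|^2\ge\frac12\cosh(2\operatorname{Re}\omega)$. Shifting the contour gives $|f(x)|\le Ce^{-\pi|x|/4}$, uniformly in $N$. Since $\psi$ vanishes to order $N$ at $0$, we also have $\int x^jf(x)\,dx=0$ for $0\le j<N$.

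Let $\mu$ have density $\frac\pi8e^{-\pi|x|/4}$, and let $\mu'=\mu+c_0f$. Here $c_0>0$ is a universal constant, small enough that $d\mu'/d\mu\in[\frac12,\frac32]$. By Fact~\ref{fact:closure}, the products $\mu^{\otimes d}$ and $(\mu')^{\otimes d}$ are $\rho$-Poincar\'e for a universal $\rho$. They have the same moments up to degree $2t$.

Take $\omega=\log N$, so that $\psi(\omega)\ge1/(2N)$. After noise of level $\rho\sigma$, the expectations of $\cos(\omega y)$ under the two one-dimensional laws differ by at least
\[
\Delta=\frac{c_0}{2N}\exp\big(-\rho^2\sigma^2\log^2N/2\big).
\]
By Chebyshev's inequality, the statistic $\frac1d\sum_i\cos(\omega y_i)$ shows that the noisy products are at distance at least $\frac12$ once $d\ge16/\Delta^2$. The hypothesis on $d$ ensures this. Rescaling by $1/\rho$ completes the proof.\qed

\end{document}
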